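\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Decomposition Proof of the AoI and Cost Formulas for Single Threshold Packet Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formulas of Ji and Xu for the age of information (AoI) distribution, the average AoI and the transmission cost of the single threshold scheduling policy. The link has Bernoulli arrivals of rate $0<\lambda\le1$, independent erasures of probability $0\le\varepsilon<1$, a preemptive unit buffer and instantaneous feedback, and the threshold $\delta$ is any positive integer. We show that the stationary AoI is the AoI of the unconstrained link plus an independent delay that is smaller than $\delta$. The law of this delay follows from one telescoping sum. The average AoI is then a sum of two means, and the tail of the distribution is fixed by two known values. No infinite system of equations is solved, and the tail is never summed.
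\end{abstract}

\section{Introduction}
A sensor with limited energy cannot afford to transmit every update, and so it must trade freshness against cost. Freshness is commonly measured by the age of information (AoI) \cite{Kaul}. When transmissions are free, the preemptive last-generated-first-serve (pLGFS) policy is the standard benchmark \cite{Bedewy}. Under a transmission constraint, the authors in \cite{Ceran} showed that a randomized threshold policy is optimal for packets generated at will and sent over an erasure channel. Ji and Xu \cite{JiXu} proposed a single threshold policy for Bernoulli arrivals. Their main result, Lemmas~1 and~2 of \cite{JiXu}, gives its AoI distribution, average AoI and transmission cost in closed form. Delayed feedback is treated in the later article \cite{Ji2024}, which we have not been able to consult.

The derivation in \cite{JiXu} conditions on the latest arrival. This leads to an infinite system of convolution equations, whose solution is stated with the details omitted. The average AoI is then summed from the two-branch distribution, and the cost is obtained from an independence assertion. Another available route is the general formula of \cite{Inoue}, or its discrete-time version \cite{Kosta}, which first requires the distributions of the peak AoI and of the system time. For a related model with a storage cost, reference \cite{Banerjee} found the tail from a second-order recurrence and two initial values, and then summed it to normalize the distribution and obtain the mean. For preemptive networks that forward regardless of the age, more structure is known. Reference \cite{Yates} showed that the AoI in a line network is a sum of independent terms, and \cite{Nasser} treated general memoryless networks.

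In this paper, we carry the independent-sum idea of \cite{Yates} over to the threshold policy, whose decisions do depend on the age. The key step is to condition on the latest arrival \emph{that is followed by a good channel slot}. The AoI then splits into the pLGFS age and an independent delay with only $\delta$ possible values. As a result, the normalization and the average AoI involve only the ages below the threshold, and neither peak ages nor second moments are needed. To our knowledge, this decomposition has not been given before. The closed forms themselves are due to \cite{JiXu}, as is the observation that the policy makes one decision per packet, which we reprove. The only external result used is the ergodic theorem for Markov chains.

\section{System Model}
We use the model of \cite{JiXu}. At the start of each slot, a packet arrives with probability $\lambda\in(0,1]$ and replaces any packet in the unit buffer. Each slot, whether used or not, is \emph{bad} with probability $\varepsilon\in[0,1)$ and \emph{good} otherwise. The arrivals and channel states are called the \emph{inputs}, and they are mutually independent. A packet sent in a good slot is delivered, acknowledged and removed from the buffer at the end of that slot. Throughout, $0^0=1$ and
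\begin{align}
&p=1-\lambda,\qquad \mu=1-\varepsilon,\qquad r=p\varepsilon,\nonumber\\
&m=\frac1\lambda+\frac{\varepsilon}{\mu}=\frac{1-r}{\lambda\mu}.\label{eq:m}
\end{align}

\subsection{Data Freshness}
The transmitter age $\Delta_t(i)$ is $0$ if a packet arrives in slot $i$, and is $\Delta_t(i-1)+1$ otherwise. The receiver AoI at the end of slot $i$ is
\begin{align}
\Delta_r(i)=\begin{cases}\Delta_t(i)+1,&\text{if slot $i$ has a delivery},\\ \Delta_r(i-1)+1,&\text{otherwise}.\end{cases}
\end{align}
The buffer is initially empty, with $\Delta_t(0)=\Delta_r(0)=0$. We write $P_j$ for the long-term fraction of slots with $\Delta_r(i)=j$, and $\bar\Delta_r=\lim_{T\to\infty}\frac1T\sum_{i=1}^T\Delta_r(i)$ for the average AoI.

\subsection{Transmission Cost}
Let $a_i=1$ if a packet is sent in slot $i$, and $a_i=0$ otherwise. The transmission cost is $\eta=\lim_{T\to\infty}\frac1T\sum_{i=1}^Ta_i$.

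\section{Problem Formulation and Analysis}
Our task is to evaluate $P_j$, $\bar\Delta_r$ and $\eta$ under the following policy.

\begin{definition}[Single threshold policy \cite{JiXu}]
For a fixed integer $\delta\ge1$, set $a_i=1$ if and only if $\Delta_r(i-1)-\Delta_t(i)\ge\delta$.
\end{definition}

This difference is at most $0$ when the buffer is empty. While a packet that arrived in slot $u$ stays in the buffer, both ages grow at unit rate, so the difference remains equal to $\Delta_r(u-1)$. Call the packet \emph{admitted} if $\Delta_r(u-1)\ge\delta$, and \emph{rejected} otherwise. An admitted packet is sent in every slot until it is delivered or preempted, and a rejected packet is never sent.

We next pass to the steady state. The triple $(\Delta_t(i),\Delta_r(i),a_i)$ is a countable Markov chain. Any $\delta+1$ consecutive good slots, each with an arrival, contain a delivery, because the AoI would otherwise be at least $\delta$ after the first $\delta$ of them. Such a delivery puts the chain in state $(0,1,1)$. Hence, from every state, the next visit to $(0,1,1)$ takes mean time at most $(\delta+1)/(\lambda\mu)^{\delta+1}$.

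By the ergodic theorem \cite[Ch.~17]{Meyn}, a chain with such a state has a unique stationary law. Moreover, from any initial state, the time average of any function integrable under that law converges almost surely to its stationary mean. We therefore work with the stationary system, indexed by all integers, in which the inputs after any slot are independent of the history up to that slot. Thus $P_j=\Pr(\Delta_r(i)=j)$, $P_0=0$ and $\eta=\Pr(a_i=1)$. Also, $\bar\Delta_r=\mathbb E[\Delta_r(i)]$, as this mean is finite by Lemma~\ref{lem:dec} below. We put $P_\Delta=\sum_{j\ge\delta}P_j$.

\section{Performance of the Single Threshold Policy}
In this section, we first decompose the AoI, and then read off its distribution, its mean and the cost.

\subsection{Decomposition of the AoI}
Fix a slot $i$. Let $g\le i$ be the latest good slot, let $u\le g$ be the latest slot with an arrival, and set $Z=i-u+1$. The packet that arrived in slot $u$ is not preempted up to slot $g$, and nothing is delivered in slots $g+1,\dots,i$. It is therefore the only packet that can be delivered in slots $u,\dots,i$, and there are two cases.
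\begin{itemize}
\item \emph{Case 1:} $\Delta_r(u-1)\ge\delta$. The packet is admitted and is delivered by slot $g$. Hence $\Delta_r(i)=Z$.
\item \emph{Case 2:} $\Delta_r(u-1)<\delta$. The packet is rejected, and slots $u,\dots,i$ have no delivery. Hence $\Delta_r(i)=Z+\Delta_r(u-1)$.
\end{itemize}
So $\Delta_r(i)=Z+V$, where $V=\Delta_r(u-1)\,\mathbf 1\{\Delta_r(u-1)<\delta\}$.

For $k,l\ge0$, the event $\{i-g=k,\ g-u=l\}$ has probability $\mu\varepsilon^k\cdot\lambda p^l$. It involves only the inputs from slot $i-k-l$ onward, and so it is independent of $\Delta_r(i-k-l-1)$. Consequently, $\Delta_r(u-1)$ has the stationary law and is independent of $Z$. Furthermore, $Z-1$ is a sum of two independent geometric variables with means $\varepsilon/\mu$ and $p/\lambda$. This proves the following lemma.

\begin{lemma}\label{lem:dec}
For $0<\lambda\le1$, $0\le\varepsilon<1$ and any integer $\delta\ge1$, the stationary AoI is $Z+V$, where $Z$ and $V$ are independent, $\mathbb E[Z]=m$, and
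\begin{align}
\Pr(Z=n)&=\lambda\mu\sum_{k=0}^{n-1}\varepsilon^kp^{n-1-k},\qquad n\ge0,\label{eq:Z}\\
\Pr(V=v)&=\begin{cases}P_\Delta,&v=0,\\ P_v,&1\le v\le\delta-1.\end{cases}\label{eq:V}
\end{align}
\end{lemma}

For $\delta=1$ every packet is admitted and $V=0$, so $Z$ is the AoI of pLGFS.

\subsection{AoI Distribution}
A packet of age $k\ge0$ is sent in slot $i$ exactly when it arrives in slot $i-k$, is admitted, and then meets $k$ bad slots, each followed by a slot with no arrival. Admission depends only on the history before slot $i-k$. Hence
\begin{align}
\Pr(a_i=1,\ \Delta_t(i)=k)=\lambda P_\Delta r^k.\label{eq:send}
\end{align}
Summing over $k$ and using \eqref{eq:m} gives
\begin{align}
\eta=\frac{\lambda P_\Delta}{1-r}=\frac{\theta}{\mu},\qquad\text{where }\theta\triangleq\frac{P_\Delta}{m}.\label{eq:theta}
\end{align}

Now let $1\le j\le\delta$. The event $\Delta_r(i)=j$ occurs in two disjoint ways. Either $\Delta_r(i-1)=j-1$, which rules out a transmission in slot $i$, or a packet of age $j-1$ is delivered in slot $i$. By \eqref{eq:send},
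\begin{align*}
P_j=P_{j-1}+\mu\lambda P_\Delta r^{j-1}=P_{j-1}+\theta(r^{j-1}-r^j).
\end{align*}
This telescopes to
\begin{align}
P_j=\theta(1-r^j),\qquad 0\le j\le\delta.\label{eq:head}
\end{align}
Since $P_\Delta=\theta m$ and $P_\Delta+\sum_{j<\delta}P_j=1$, we obtain $\theta=1/\beta$, where, with $X\triangleq r^\delta$,
\begin{align}
\beta\triangleq m+\sum_{j=0}^{\delta-1}(1-r^j)=m+\delta-\frac{1-X}{1-r}.\label{eq:beta}
\end{align}
The law of $V$ is now known, and Lemma~\ref{lem:dec} supplies the rest of the distribution.

\begin{lemma}[Lemma 1 of \cite{JiXu}]\label{lem:pmf}
For $0<\lambda\le1$, $0\le\varepsilon<1$ and any integer $\delta\ge1$, we have $P_j=(1-r^j)/\beta$ for $1\le j\le\delta$, and
\begin{align}
P_j=\frac{\lambda\varepsilon^{j-\delta+1}-\lambda\varepsilon^\delta p^j+\mu p^\delta\varepsilon^j-\mu p^{j-\delta+1}}{\beta(\varepsilon-p)}\label{eq:tail}
\end{align}
for $j>\delta$, where
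\begin{align}
\beta=\delta+\frac{\varepsilon}{\mu}+\frac{\mu p}{\lambda(1-r)}+\frac{X}{1-r}.\label{eq:beta2}
\end{align}
When $\varepsilon=p$, i.e., $\varepsilon+\lambda=1$, \eqref{eq:tail} is read as its limit.
\end{lemma}

\begin{IEEEproof}
The first claim is \eqref{eq:head}, and \eqref{eq:beta2} is \eqref{eq:beta} because $1-r-\lambda=\mu p$. Suppose that $\varepsilon\ne p$. Then \eqref{eq:Z} equals $\lambda\mu(\varepsilon^n-p^n)/(\varepsilon-p)$ for all $n\ge0$. Since $V\le\delta-1$, the finite convolution $P_j=\sum_v\Pr(V=v)\Pr(Z=j-v)$ has the form
\begin{align*}
\beta P_{\delta-1+n}=A\varepsilon^n+Bp^n,\qquad n\ge0,
\end{align*}
for some constants $A$ and $B$. By \eqref{eq:head}, the values at $n=0$ and $n=1$ are $1-r^{\delta-1}$ and $1-r^\delta$. Hence
\begin{align*}
A=\frac{\lambda+\mu p\,r^{\delta-1}}{\varepsilon-p},\qquad
B=-\frac{\mu+\lambda\varepsilon\, r^{\delta-1}}{\varepsilon-p},
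\end{align*}
which is \eqref{eq:tail} with $n=j-\delta+1$. Each term of the convolution is continuous in $(\lambda,\varepsilon)$, which settles the case $\varepsilon=p$.
\end{IEEEproof}

\subsection{Average AoI and Transmission Cost}
The average AoI is $\mathbb E[Z]+\mathbb E[V]$, and the cost is $\theta/\mu$ by \eqref{eq:theta}. Substituting \eqref{eq:V}, \eqref{eq:head} and $\theta=1/\beta$ proves the remaining result, without any use of \eqref{eq:tail}.

\begin{lemma}[Lemma 2 of \cite{JiXu}, in compact form]\label{lem:mean}
For $0<\lambda\le1$, $0\le\varepsilon<1$ and any integer $\delta\ge1$, almost surely,
\begin{align}
\bar\Delta_r(\delta)=m+\frac1\beta\sum_{j=0}^{\delta-1}j(1-r^j),\qquad
\eta(\delta)=\frac{1}{\mu\beta}.\label{eq:main}
\end{align}
\end{lemma}

For completeness, we expand \eqref{eq:main} into the expression printed in \cite{JiXu}. From \eqref{eq:m} and \eqref{eq:beta}, we have $m\beta=m^2+m\delta-(1-X)/(\lambda\mu)$. Together with
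\begin{align*}
\sum_{j=0}^{\delta-1}jr^j=\frac{r(1-X)}{(1-r)^2}-\frac{\delta X}{1-r}
\end{align*}
and $m-1=(\lambda\varepsilon+\mu p)/(\lambda\mu)$, this gives
\begin{align}
\beta\bar\Delta_r(\delta)={}&\frac{\delta(\delta+1)}2-\frac{r(1-X)}{(1-r)^2}+K+\frac{X}{\lambda\mu}\nonumber\\
&+\delta\left(\frac{\lambda\varepsilon+\mu p}{\lambda\mu}+\frac{X}{1-r}\right),\label{eq:long}
\end{align}
where $K=m^2-1/(\lambda\mu)$. Put $x=\varepsilon/\mu$ and $y=p/\lambda$, so that $1+x=1/\mu$, $1+y=1/\lambda$ and $x-y=(\varepsilon-p)/(\lambda\mu)$. For $\varepsilon\ne p$,
\begin{align*}
K&=(1+x+y)^2-(1+x)(1+y)\\
&=x+y+x^2+xy+y^2=\frac{x^2(1+x)-y^2(1+y)}{x-y}\\
&=\frac{\lambda\varepsilon^2}{\mu^2(\varepsilon-p)}-\frac{\mu p^2}{\lambda^2(\varepsilon-p)}.
\end{align*}
With this form of $K$, \eqref{eq:long} is equation (26) of \cite{JiXu} term by term. That expression is undefined at $\varepsilon+\lambda=1$, whereas \eqref{eq:main} holds there as well.

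\subsection{Selection of the Threshold}
The threshold selection in \cite{JiXu} rests on two monotonicity properties, which are observed there and follow at once from \eqref{eq:main}. Raising $\delta$ by one adds $1-r^\delta\ge1-r>0$ to $\beta$, so $\eta(\delta)$ decreases strictly to zero. Next, $\mathbb E[V]$ is the weighted average of $0,1,\dots,\delta-1$ with weights $m,1-r,\dots,1-r^{\delta-1}$. Raising $\delta$ appends a larger value and leaves the other weights unchanged, so $\bar\Delta_r(\delta)$ increases strictly. Hence, among deterministic single threshold policies with $\eta\le\eta_{\max}$, where $\eta_{\max}>0$, the best one uses the smallest $\delta$ for which $\beta\ge1/(\mu\eta_{\max})$.

Two special cases are also visible in \eqref{eq:main}. For $\delta=1$, we recover the pLGFS values $\bar\Delta_r=m$ and $\eta=\lambda/(1-r)$. For $\lambda=1$, we have $\beta=\delta+\varepsilon/\mu$ and $\bar\Delta_r=1/\mu+\delta(\delta-1)/(2\beta)$, in agreement with the generate-at-will result of \cite{Ceran}.

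\section{Numerical Example}
We illustrate the formulas with $\lambda=0.5$, $\varepsilon=0.2$ and $\delta=2$, for which $r=0.1$, $m=2.25$ and $\beta=3.15$. The delay $V$ takes the values $0$ and $1$ with weights $2.25$ and $0.9$. Hence $\bar\Delta_r=2.25+0.9/3.15\approx2.536$ and $\eta\approx0.397$. The first three probabilities of $Z$ are $0.4$, $0.28$ and $0.156$. Convolving them with the weights of $V$ gives $\beta P_1=0.9$, $\beta P_2=0.99$ and $\beta P_3=0.603$, as stated by Lemma~\ref{lem:pmf}.

\section{Conclusion}
This paper has proved the AoI distribution, average AoI and transmission cost formulas of \cite{JiXu} for all $0<\lambda\le1$, $0\le\varepsilon<1$ and integer $\delta\ge1$. The argument consists of one two-case decomposition and one telescoping sum. It shows that the threshold adds to the pLGFS age an independent delay of at most $\delta-1$ slots.

Note that the independence relies on memoryless arrivals and erasures, and the admission rule relies on instantaneous feedback. A natural next question is whether a similar decomposition holds when the feedback is delayed.

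\end{document}
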